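# Stable Sample Compression Schemes: Agnostic Learning at Near-Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample compression scheme is *stable* if its output survives the deletion of any examples it did not select. Such schemes are known to generalize well on noisy data. We ask how many examples they must select in order to *learn* from it. For a class of VC dimension $d$, excess risk $\varepsilon$ requires size $\Omega(d/\varepsilon)$, however large the sample. Conversely, size $O((d/\varepsilon)\log(1/\varepsilon))$ suffices, far below the $\Theta(d/\varepsilon^2)$ examples that any learner must see. Our scheme has optimal sample complexity. It is deterministic on non-atomic distributions and otherwise uses random tie-breaking tags. For finite classes and for halfspaces we obtain the exact order in $\varepsilon$.

## 1. Introduction

Bousquet, Hanneke, Moran and Zhivotovskiy (2020) showed that the compression bound of Littlestone and Warmuth (1986) loses its logarithmic factor when the scheme $(\kappa,\rho)$ is *stable*, meaning that $\rho(\kappa(S'))=\rho(\kappa(S))$ whenever $\kappa(S)\subseteq S'\subseteq S$. Hanneke and Kontorovich (2021) carried this over to the agnostic setting. On $n$ examples from any distribution, the risk and the empirical risk of a stable scheme of size $k$ differ by $O(\sqrt{(k+\log(1/\delta))/n})$ with probability $1-\delta$. Campi and Garatti (2023) and Garatti and Campi (2026) gave sharper risk bounds under a stronger form of stability.

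These results say that the empirical risk of a stable scheme can be trusted. They do not say that it can be made small. For ordinary compression this is no issue: one compresses the largest realizable subsample (David, Moran and Yehudayoff, 2016), at a size depending only on the VC dimension $d$. But that reduction destroys stability. Take $t+1$ positive and $t$ negative copies of one instance. A stable scheme that always follows the majority must select at least $t$ positive copies, since deleting two reverses the vote. The obvious stable alternative is to select the first $O(d/\varepsilon^2)$ examples and ignore the rest. We know of no better scheme, and of no earlier study of the following question.

*How large must a stable compression scheme be to achieve excess risk $\varepsilon$ in the agnostic setting?*

We give two kinds of results. First, we show that up to a factor $\log(1/\varepsilon)$ the answer for every class is
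$$\frac{d+\log(1/\delta)}{\varepsilon},$$
which is the sample complexity of *realizable* learning. In particular, no stable scheme of bounded size learns any nontrivial class agnostically. The factor $\log(1/\varepsilon)$ can be removed for finite classes, halfspaces, and classes of finite star number. These upper bounds allow each example to carry an independent uniform tag, as is customary for breaking ties in nearest neighbor rules. The lower bound holds with or without tags.

Second, we study how far tags can be avoided. The general upper bound needs none when the distribution has no atoms. For arbitrary distributions we give a deterministic scheme of size $\tilde O(d/\varepsilon+1/\varepsilon^2)$, which is near-optimal for $\varepsilon\ge1/d$. For a single biased coin we give one of size $\tilde O(\varepsilon^{-5/3})$.

The schemes rest on one observation. Suppose each hypothesis has a score that deletions can only lower. Then it suffices to select evidence for the score of the winner. We build scores that measure accuracy to within $\varepsilon$ and need only about $1/\varepsilon$ examples as evidence.

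## 2. Main Results

### 2.1 Notation

Let $\mathcal X$ be a standard Borel space and $\mathcal Z=\mathcal X\times\{-1,1\}$. We order $\mathcal Z$ through a fixed Borel injection into $\mathbb R$. For a classifier $h$, let $B_h=\{(x,y):h(x)=y\}$, so its risk is $R_P(h)=1-P(B_h)$. Throughout, $\mathcal H$ is a class of VC dimension $1\le d<\infty$ satisfying the usual measurability conditions, including a measurable choice of consistent hypotheses. We put $\log x=\max\{\ln x,1\}$. The letter $C$ denotes a large numerical constant, and $\tilde O$ hides factors polylogarithmic in $d/(\varepsilon\delta)$.

A sample is a finite sequence in $\mathcal Z$. A subsequence $S'\subseteq S$ is specified by a set of positions, but a function applied to $S'$ sees only the resulting sequence. A compression scheme of size $k$ consists of a map $\kappa$ with $\kappa(S)\subseteq S$ and $|\kappa(S)|\le k$ for every $S$, and a map $\rho$ from samples to classifiers. There is no side information. Stability is as defined above.

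A scheme *$(\varepsilon,\delta)$-learns $\mathcal H$ from $n$ examples* if, for every $P$, with probability at least $1-\delta$ over $S\sim P^n$,
$$R_P(\rho(\kappa(S)))\le\inf_{h\in\mathcal H}R_P(h)+\varepsilon .$$
A scheme *with tags* is a scheme on the instance space $\mathcal X\times[0,1]$, where the second coordinate is uniform and independent of everything else.

Let $k_{\mathcal H}(\varepsilon,\delta)$ be the least size of a stable scheme with tags that $(\varepsilon,\delta)$-learns $\mathcal H$ from some number of examples. Let $k^{\det}_{\mathcal H}(\varepsilon,\delta)\ge k_{\mathcal H}(\varepsilon,\delta)$ be the same quantity without tags. We always take $\varepsilon,\delta\in(0,1/40]$.

### 2.2 Near-Optimal Size for Every VC Class

Work on the size of compression schemes has concentrated on the realizable case. Ordinary schemes of size depending only on $d$ exist (Moran and Yehudayoff, 2016), and $d^2$ suffices up to logarithms (Cai et al., 2026). For stable schemes, size $O(d)$ is not always possible (Hanneke and Shaeiri, 2026), and upper bounds are known for classes of finite Littlestone dimension (Zhou, Rong and Lin, 2026). None of these sizes depends on the accuracy.

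**Our contribution.** With noise, the size must grow like $1/\varepsilon$, and this is essentially enough.

**Theorem 1.** *For every class $\mathcal H$,*
$$\Omega\!\left(\frac{d+\log(1/\delta)}{\varepsilon}\right)\le k_{\mathcal H}(\varepsilon,\delta)\le O\!\left(\frac{\min\{d\log(1/\varepsilon),\ \log|\mathcal H|\}+\log(1/\delta)}{\varepsilon}\right).$$
*The upper bound is attained by a scheme that outputs members of $\mathcal H$ and works for every $n\ge C(d+\log(1/\delta))/\varepsilon^2$. On non-atomic distributions, the same guarantee holds without tags.*

This sample size is optimal among all agnostic learners (Anthony and Bartlett, 1999). The two bounds on the size match up to constants if $\log|\mathcal H|=O(d)$ or $\delta\le\varepsilon^d$. At constant confidence, the theorem says that the minimax excess risk $O(\sqrt{d/n})$ requires size $\Omega(\sqrt{dn})$ and is achieved with size $O(\sqrt{dn}\log(n/d))$.

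The lower bound also limits what a generalization bound of order $\sqrt{k/n}$ can deliver. For an agnostic learner with excess risk $\varepsilon$, that quantity falls below $\varepsilon$ only once $n=\Omega(d/\varepsilon^3)$.

### 2.3 The Exact Order in $\varepsilon$ for Halfspaces and Finite Star Number

The star number $\mathfrak s\ge d$ (Hanneke and Yang, 2015) is the largest $s$ for which there are $x_1,\dots,x_s$ and $h_0,\dots,h_s\in\mathcal H$ with $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$.

**Theorem 2.** *For halfspaces in $\mathbb R^{d-1}$ and for classes of finite star number $\mathfrak s$, respectively,*
$$k_{\mathcal H}(\varepsilon,\delta)=O\!\left(\frac{d\log d+\log(1/\delta)}{\varepsilon}\right),\qquad k_{\mathcal H}(\varepsilon,\delta)=O\!\left(\frac{d\log(\mathfrak s/d)+\log(1/\delta)}{\varepsilon}\right).$$

Thus each fixed class of either kind has $k_{\mathcal H}=\Theta(\log(1/\delta)/\varepsilon)$. We do not know whether the factor $\log(1/\varepsilon)$ in Theorem 1 is needed for any class.

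### 2.4 A Margin Bound

On separable data, Perceptron is a stable scheme of size $r^2/\gamma^2$, where $r$ is the radius and $\gamma$ the margin (see Hanneke and Kontorovich, 2021). The agnostic counterpart is as follows.

**Theorem 3.** *Let $\mathcal X$ be the ball of radius $r$ in $\ell_2$, let $0<\gamma\le r$, and measure excess risk against $\inf_{\|w\|=1}P(y\langle w,x\rangle<\gamma)$. The least size of a stable $(\varepsilon,\delta)$-learner with tags lies between*
$$\Omega\!\left(\frac1\varepsilon\left(\frac{r^2}{\gamma^2}+\log\frac1\delta\right)\right)\quad\text{and}\quad O\!\left(\frac1\varepsilon\left(\frac{r^2}{\gamma^2}\log\frac1\varepsilon+\log\frac1\delta\right)\right).$$

### 2.5 Deterministic Schemes for Arbitrary Distributions

Without tags, copies of an atom can be told apart only by their order. Indeed, consider a permutation-invariant stable scheme of size $k$ on a single instance. It has the same output on all samples with at least $k$ copies of each label, because each such sample can be thinned to exactly $k$ of each. Order-dependent schemes do much better.

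**Theorem 4.** *For every class, $k^{\det}_{\mathcal H}(\varepsilon,\delta)=\tilde O(d/\varepsilon+1/\varepsilon^2)$.*

One might expect the term $1/\varepsilon^2$ to be the unavoidable cost of estimating one coin. It is not.

**Theorem 5.** *If $\mathcal H$ consists of the two constant classifiers, then $k^{\det}_{\mathcal H}(\varepsilon,\delta)=\tilde O(\varepsilon^{-5/3})$.*

We leave open the order of $k^{\det}_{\mathcal H}$ for $\varepsilon\ll1/d$. We make no claim of computational efficiency for any of our schemes.

## 3. Definitions and Theorems for Certified Scores

In all upper bounds we assume that $\varepsilon$ and $\delta$ are below a small numerical constant, and we prove excess risk $O(\varepsilon)$ with probability $1-O(\delta)$. Rescaling gives the stated results.

A *certificate* for a learning algorithm $\mathcal A$ at $S$ is a subsequence $K\subseteq S$ such that $\mathcal A(S')=\mathcal A(S)$ whenever $K\subseteq S'\subseteq S$. If every sample has a certificate of size at most $k$, then $\mathcal A$ is a stable scheme of size $k$: let $\kappa$ return the certificate and put $\rho=\mathcal A$.

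We say that a scheme *reads* $t$ examples if it selects the next $t$ examples unconditionally and uses them to decide how to process the rest. This preserves stability and adds $t$ to the size. A sample that ends while being read is selected entirely and receives a default output.

**Definition 6.** Let $G$ be a finite set of classifiers. A score $\hat p_S(g)\in\mathbb R$, defined for all samples $S$ and $g\in G$, is *certified with size $k$* if for every $S$ and $g$ there is $K\subseteq S$ with $|K|\le k$ such that, whenever $K\subseteq S'\subseteq S$,
$$\hat p_{S'}(g)=\hat p_S(g)\qquad\text{and}\qquad \hat p_{S'}(g')\le\hat p_S(g')\ \text{ for all } g'\in G.$$

A nonnegative combination of certified scores is certified, and the sizes add.

**Lemma 7.** *If a score is certified with size $k$, then returning its first maximizer in a fixed order on $G$ is a stable scheme of size $k$.*

**Proof.** Select the subsequence $K$ belonging to the winner. After any permitted deletion, its score is unchanged and no other score has risen. It is therefore still the first maximizer. ∎

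### 3.1 Counting with Small Witnesses

For a finite set $J$ of *bins* and $N\in\{0,1,\dots\}^J$, write $|N|=\sum_jN_j$. Inequalities between vectors are coordinatewise. Given a scale $W\in\mathbb N$ and an accuracy $\alpha\in(0,1/2]$, call $N$ *$\lambda$-spread* if $|N|\le W$ and some integer vector $0\le N'\le N$ satisfies
$$|N|-|N'|\le\alpha W,\qquad \sum_j (N'_j)^2\le\lambda W .$$
Any vector below a $\lambda$-spread vector is $\lambda$-spread: take its coordinatewise minimum with $N'$.

The next lemma adapts three known ideas. Hashing a Cartesian power of a set in order to count it accurately is due to Stockmeyer (1983), and certifying a count by one hashed element is due to Goldwasser and Sipser (1986). We use the exponential hash values of Cohen (1997). The seed is shortened as in Newman (1991).

**Lemma 8.** *Fix $J,W,\alpha$, a number $\lambda\ge1$, and $\eta\in(0,1/2]$. There are nondecreasing functions $F_\omega:\{0,1,\dots\}^J\to\mathbb R$, indexed by seeds $\omega$ of $O(\log(|J|W/\eta))$ bits, such that:*

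1. *For every $\omega$ and $N$ there is a witness $w\le N$ with $F_\omega(w)=F_\omega(N)$ and $|w|=O(\lambda\log(1/\eta)/\alpha)$.*
2. *For every $\lambda$-spread $N$, all but an $\eta$ fraction of seeds satisfy $\big|F_\omega(N)-|N|\big|\le4\alpha W$.*

**Proof.** Let $\nu=\lceil\ln(8/\eta)/\alpha\rceil$. Create an *address* $(j,i)$ of cost $i$ for each $j\in J$ and $1\le i\le W$, and also $W$ dummy addresses of cost $0$. Let $A(N)$ consist of the dummy addresses and those $(j,i)$ with $i\le N_j$. Call a $\nu$-tuple of addresses *cheap* if its total cost is at most $2\lambda\nu$.

Give each cheap tuple an independent standard exponential value. Let $\xi(N)$ be the least value of a cheap tuple in $A(N)^\nu$, and put
$$F(N)=\xi(N)^{-1/\nu}-W .$$
This function is nondecreasing. Let $w_j$ be the largest $i$ such that $(j,i)$ occurs in the minimizing tuple, or $0$ if there is none. Then $w\le N$, $|w|\le2\lambda\nu$ and $F(w)=F(N)$.

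Now let $N$ be $\lambda$-spread, and let $Z$ be the number of cheap tuples in $A(N)^\nu$. A uniform address in $A(N')$ has expected cost at most $\sum_j(N'_j)^2/W\le\lambda$. By Markov's inequality, at least half of $A(N')^\nu$ is cheap. Hence
$$\tfrac12(1-\alpha)^\nu(W+|N|)^\nu\le Z\le(W+|N|)^\nu .$$
The variable $Z\xi(N)$ is standard exponential, so it lies in $[\eta/4,4/\eta]$ with probability at least $1-\eta/2$. On that event,
$$1-2\alpha\le(1-\alpha)e^{-\alpha}\le\frac{F(N)+W}{|N|+W}\le e^{\alpha}\le1+2\alpha,$$
and so $\big|F(N)-|N|\big|\le4\alpha W$.

Finally, draw $2^b$ independent copies of $F$. By Hoeffding's inequality, more than an $\eta$ fraction fail on a given spread $N$ with probability at most $\exp(-2^b\eta^2/2)$. There are at most $(W+1)^{|J|}$ spread vectors. So a suitable family exists once $2^b>2|J|\ln(W+1)/\eta^2$. ∎

### 3.2 A Grid That Survives Deletions

To use Lemma 8 we must assign examples to bins that do not change under deletion. Positions will not serve, since deletions shift them. Instead we cut the sample both by value and by time. Selecting $D$ cuts of one kind and $m$ of the other fixes $mD$ bins.

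We first recall a standard fact. Let $Q_t$ be the empirical measure of the first $t$ draws from $Q$, and let $\Delta_t=\max_B|Q_t(B)-Q(B)|$ over a finite family of VC dimension at most $v\ge1$. Then, with probability at least $1-\delta$,
$$\sup_{t\ge t_0}\Delta_t=O\!\left(\sqrt{\frac{v+\log(1/\delta)}{t_0}}\right).\tag{1}$$
Indeed, $\mathbb E\Delta_{t_0}=O(\sqrt{v/t_0})$ (Devroye and Lugosi, 2001), and $\Delta_t$ is a reverse submartingale (van der Vaart and Wellner, 1996, Lemma 2.4.5). Apply Doob's inequality to $e^{s\Delta_t}$, using the bounded differences estimate $\mathbb Ee^{s(\Delta_{t_0}-\mathbb E\Delta_{t_0})}\le e^{s^2/(8t_0)}$.

Let $U\subseteq\mathcal Z$ be partitioned into *cells* $C_1,\dots,C_D$. Call a distribution $Q$ on $U$ *balanced* if its cell masses $q_c$ satisfy
$$\frac1{25D}\le q_1\le\frac{25}D,\qquad\sum_cq_c^2\le\frac{25}D .$$

**Theorem 9.** *Let $|G|\le M$ and $m\ge C\log(1/\delta)/\varepsilon$. There are $[0,1]$-valued scores on samples from $U$, indexed by seeds of $O(\log(mDM/\delta))$ bits, each certified with size $m+O(\log(M/\delta)/\varepsilon)$, with the following property.*

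*Suppose $Q$ is balanced, the sets $B_g\cap U$ have VC dimension at most $v\ge1$, and $n\ge50mD$. For a uniform seed and an independent $S\sim Q^n$, with probability $1-O(\delta)$,*
$$\max_{g\in G}|\hat p_S(g)-Q(B_g)|=O\!\left(\varepsilon+\sqrt{\frac{v+\log(1/\delta)}{mD}}\right).$$

**Proof.** *The score.* If fewer than $m$ examples lie in $C_1$, set all scores to $0$. Otherwise call the first $m$ of them *delimiters*, and let $T$ be the position of the last one. Block $j$ consists of the examples after delimiter $j-1$, up to and including delimiter $j$. Bin $(j,c)$ consists of the examples of block $j$ that lie in $C_c$.

Let $N$ count the examples in each bin, and let $N^g\le N$ count those in $B_g$. Take $F=F_\omega$ from Lemma 8 with $W=50mD$, $\alpha=\varepsilon$, $\eta=\delta/(M+1)$, and a numerical constant $\lambda$ chosen below. Let $\hat p_S(g)$ be the ratio $F(N^g)/\max\{F(N),1\}$, clipped to $[0,1]$.

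*Certification.* If fewer than $m$ examples lie in $C_1$, this remains true after any deletion, and we select nothing. Otherwise select the delimiters, examples realizing the witness of $N$, and examples in $B_g$ realizing the witness of $N^g$. When other examples are deleted, the delimiters stay the same and every survivor stays in its bin. All count vectors can only decrease, while $N$ and $N^g$ remain above their witnesses. Hence the denominator and $F(N^g)$ are unchanged, and no $F(N^{g'})$ increases.

*Accuracy.* Regard $S$ as a prefix of an infinite i.i.d. sequence. Chernoff bounds for the number of visits to $C_1$ give
$$mD/50\le T\le W\tag{2}$$
with probability at least $1-2e^{-m/6}$.

We next show that $N$ is spread. Put $\theta=\varepsilon/\lambda$ and $\psi(t)=\min\{\theta t^2,t\}$. For $c\ge2$ let $u_c=1+q_c/q_1$. The variables $N_{j,c}$, $j\le m$, are independent, with $\Pr(N_{j,c}\ge i)=(1-1/u_c)^i$. So $N_{j,c}/u_c$ is stochastically dominated by a standard exponential variable $E$, for which
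$$\mathbb Ee^{\psi(E)/2}\le1+\tfrac\theta2\,\mathbb E[E^2e^{E/2}]=1+8\theta .$$
Thus $Y_c=\sum_j\psi(N_{j,c}/u_c)$ satisfies $\mathbb Ee^{Y_c/2}\le e^{8\theta m}$. By convexity, so does the average of the $Y_c$ with weights proportional to $u_c^2$. That average is therefore at most $16\theta m+2\ln(1/\delta)$ with probability $1-\delta$.

We have $N_{j,1}=1$, and $\psi(ut)\le u^2\psi(t)$ for $u\ge1$. Balance gives $\sum_cu_c^2=O(D)$. Consequently
$$\sum_{j,c}\psi(N_{j,c})=O\big(D(\theta m+\log(1/\delta))\big),$$
which is at most $\varepsilon W$ when $\lambda$ and $C$ are large enough. Obtain $N'$ by zeroing the entries of $N$ that exceed $1/\theta$. Then $|N|-|N'|\le\varepsilon W$ and $\sum(N'_{j,c})^2\le\varepsilon W/\theta=\lambda W$. So $N$ and all the $N^g$ are $\lambda$-spread.

By Lemma 8, with probability $1-\delta$ over the seed, $F$ counts all these vectors to within $4\varepsilon W$, which is $O(\varepsilon T)$ by (2). Hence $\hat p_S(g)$ is within $O(\varepsilon)$ of $|N^g|/T=Q_T(B_g)$. Apply (1) with $t_0=\lceil mD/50\rceil$. ∎

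For a non-atomic distribution, the sample itself supplies the cells and the seed.

**Corollary 10.** *Let $|G|\le M$, with VC dimension at most $v\ge1$. There is a stable scheme without tags, of size $O((v+\log(M/\delta))/\varepsilon)$ and with outputs in $G$, such that the following holds. For non-atomic $P$ and $n\ge C\big((v+\log(1/\delta))/\varepsilon^2+\log M\big)$, its risk is at most $\min_{g\in G}R_P(g)+O(\varepsilon)$ with probability $1-O(\delta)$.*

**Proof.** Let $D=\lceil1/\varepsilon\rceil$ and $t=\lceil\log(1/\delta)\rceil$. Read $Dt-1$ examples, and cut $\mathcal Z$ into $D$ intervals at the order statistics of ranks $t,2t,\dots,(D-1)t$. Each mass $q_c$ has the law $\mathrm{Beta}(t,(D-1)t)$, so
$$\mathbb Eq_c^{2t}=\prod_{i=0}^{2t-1}\frac{t+i}{Dt+i}\le(3/D)^{2t}.$$
Minkowski's inequality gives $\|\sum_cq_c^2\|_{L^t}\le9/D$. By Markov's inequality, each of the events $\sum_cq_c^2>25/D$ and $q_1>25/D$ has probability at most $(9/25)^t$. Also,
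$$\Pr\big(q_1<1/(25D)\big)\le\binom{Dt}{t}(25D)^{-t}\le(e/25)^t .$$
So $P$ is balanced with probability at least $1-3\delta$.

Next read one pair of examples per seed bit, and let the bit record which of the two is larger (von Neumann, 1951). These bits are uniform and independent of the other examples. Apply Theorem 9 to the rest of the sample, with $m$ a large constant multiple of $(v+\log(1/\delta))/\varepsilon$, and then apply Lemma 7. ∎

## 4. Details of the Main Results

### 4.1 Proof of the Lower Bound

The lower bound in Theorem 1 follows from this explicit form.

**Theorem 11.** *If a stable scheme of size $k$, with or without tags, $(\varepsilon,\delta)$-learns $\mathcal H$ from some number $n$ of examples, then*
$$k\ge\max\left\{\frac d{64\varepsilon},\ \frac1{800\varepsilon}\ln\frac1{4\delta}\right\}.$$

**Proof.** For the first bound we follow Assouad (1983), with stability in place of a bound on the distance between sample distributions. Let $x_1,\dots,x_d$ be shattered and put $\beta=8\varepsilon$. For $\sigma\in\{-1,1\}^d$, define $P_\sigma$ as follows. Draw $j$ uniformly and take the instance $x_j$. With probability $\beta$ the example is *informative* and has label $\sigma_j$. Otherwise its label is a fair coin.

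Let $e_j$ be the probability, over a fresh tag, that the output predicts $-\sigma_j$ at $x_j$. The excess risk is $(\beta/d)\sum_je_j$. Hence
$$\mathbb E_\sigma\sum_je_j\le d/8+\delta d\le d/4 .$$

Let $\sigma'$ differ from $\sigma$ only at $j$. Generate $S\sim P_\sigma^n$ and $S'\sim P_{\sigma'}^n$ from the same randomness. They differ exactly on the set $I$ of informative examples at $x_j$. Given either sample, each of its examples at $x_j$ belongs to $I$ with probability at most $2\beta/(1+\beta)\le2\beta$.

If $I$ avoids both $\kappa(S)$ and $\kappa(S')$, then both outputs equal the output on $S\setminus I=S'\setminus I$. In that case the two values of $e_j$ sum to $1$. Writing $k_j$ for the number of selected examples at $x_j$, we obtain
$$\mathbb E_\sigma e_j+\mathbb E_{\sigma'}e_j\ge1-2\beta(\mathbb E_\sigma k_j+\mathbb E_{\sigma'}k_j).$$
Averaging over $\sigma$ and summing over $j$ gives $d/2\ge d-4\beta k$, which is the first bound.

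For the second bound, let $\beta=4\varepsilon\le1/10$. Let $P_\pm$ be supported on $x_1$, with label $+1$ having probability $(1\pm\beta)/2$. Put $f(S)=+$ if the output predicts $+1$ at $x_1$ for at least half of the tags, and $f(S)=-$ otherwise. A wrong value of $f$ means excess risk at least $2\varepsilon$, so
$$P_-^n(f=+)+P_+^n(f=-)\le2\delta .$$

We obtain both samples by thinning a longer one. Draw $(a,b,s)$ from the multinomial law with $n$ trials and probabilities $(\frac{1-\beta}2,\frac{1-\beta}2,\beta)$. Let $V$ be a uniformly random arrangement of $a+s$ positive and $b+s$ negative examples, with independent tags. Deleting $s$ uniformly chosen positives gives $S_-\sim P_-^n$. Deleting $s$ uniformly chosen negatives gives $S_+\sim P_+^n$. If $f(V)=+$ and the deleted positives avoid $\kappa(V)$, then $f(S_-)=+$. The case $f(V)=-$ is symmetric.

The event $s=0$ already gives $2\delta\ge(1-\beta)^n\ge e^{-2\beta n}$, which proves the claim when $n\le100k$. Suppose instead that $n>100k\ge100$. By Chebyshev's and Markov's inequalities, with probability at least $1/2$ we have $a,b\ge n/4$ and $s\le4\beta n$. Then, conditionally on $V$, the deleted positives avoid $\kappa(V)$ with probability at least
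$$\prod_{i=0}^{k-1}\frac{a-i}{a+s-i}\ge e^{-ks/(a-k)}\ge e^{-17\beta k},$$
and likewise for the negatives. So $2\delta\ge\frac12e^{-17\beta k}$, and the claim follows. ∎

### 4.2 Proofs of the General Upper Bound and the Margin Bound

We reduce to a finite class using a prefix of the sample, as in Hopkins, Kane, Lovett and Mahajan (2022). We use the $\varepsilon$-net theorem (Blumer et al., 1989) in the following form. In a family of VC dimension $O(s)$, with probability $1-\delta$, every set that contains none of $t\ge s$ i.i.d. points has mass
$$O\big((s\log(t/s)+\log(1/\delta))/t\big).\tag{3}$$

**Proof of the upper bound in Theorem 1.** If $\log|\mathcal H|\le d\log(1/\varepsilon)$, apply Corollary 10 with $G=\mathcal H$ and $v=d$.

Otherwise let $L=d\log(1/\varepsilon)+\log(1/\delta)$ and read $m_0=\lceil CL/\varepsilon\rceil$ examples. Let $G\subseteq\mathcal H$ contain one hypothesis for each labeling of these instances that $\mathcal H$ realizes. By Sauer's lemma, $\log|G|\le d\log(em_0/d)=O(L)$. Fix $h^*\in\mathcal H$ with risk within $\varepsilon$ of the infimum. By (3), with probability $1-\delta$ the member of $G$ that agrees with $h^*$ on the prefix differs from it on mass at most $\varepsilon$. Apply Corollary 10 to the remaining examples, with $v=d$.

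This proves the result for non-atomic $P$. Adding tags makes every distribution non-atomic. ∎

**Proof of Theorem 3.** Let $d=\lfloor r^2/\gamma^2\rfloor$. Every labeling of $d$ orthogonal vectors of length $r$ is realized by a unit vector with margin $r/\sqrt d\ge\gamma$. For the distributions of Theorem 11 on these points, the benchmark is therefore the Bayes risk, and that proof applies unchanged.

For the upper bound, read $m_0$ examples as above. Let $G$ consist of the classifiers $\mathrm{sign}\langle w,\cdot\rangle$ in which $w$ is a sum of at most $d$ of the vectors $y_ix_i$, with repetition. Then $\log|G|\le\log\binom{m_0+d}{d}=O(L)$.

Fix a unit vector $w^*$ within $\varepsilon$ of the benchmark, and let $E=\{(x,y):y\langle w^*,x\rangle\ge\gamma\}$. Perceptron, cycled through the prefix examples in $E$, makes at most $d$ updates (Novikoff, 1962). So some $g\in G$ is correct on all of them. Each member of $G$ depends on at most $d$ examples, so a union bound gives $P(E\setminus B_g)\le\varepsilon$ except with probability $\binom{m_0+d}{d}e^{-\varepsilon(m_0-d)}\le\delta$. Apply Corollary 10, with $v=O(L)$, to the remaining tagged examples. ∎

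### 4.3 Proof of the Bounds for Halfspaces and Finite Star Number

The idea is a form of chaining. We split each $B_g$ into pieces of rapidly decreasing mass, and count the smaller pieces with less relative accuracy.

Let $s=d^3$ for halfspaces and $s=\mathfrak s$ otherwise, and put $L=d\log(s/d)+\log(1/\delta)$. For $V\subseteq\mathcal H$, let $\mathrm{DIS}(V)$ be the set of instances on which two members of $V$ disagree. The halfspace case of the next lemma is the random sampling method of Clarkson (1987); see also Braverman et al. (2021).

**Lemma 12.** *In both cases, any $t\ge s$ instances determine a partition of $\mathcal H$ into $(et/d)^{O(d)}$ parts. If the instances are i.i.d., then with probability $1-\delta$ the mass of $\mathrm{DIS}(V)$ is bounded by (3) for every part $V$.*

**Proof.** For finite star number, group the hypotheses by their labels on the $t$ instances. Each part is the version space of at most $\mathfrak s$ of these labeled instances (Hanneke and Yang, 2015), and its disagreement region contains none of the $t$ instances. By a union bound, some such region has mass above $\mu$ with probability at most $(2et/\mathfrak s)^{\mathfrak s}e^{-\mu(t-\mathfrak s)}$. This gives (3) for $t\ge2\mathfrak s$, and for smaller $t$ the bound is trivial.

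For halfspaces, let $w\in\mathbb R^d$ predict $+1$ when $\langle w,\tilde x\rangle\ge0$, where $\tilde x=(x,1)$. Form the arrangement of the $t$ hyperplanes $\tilde x_i^\perp$ and the $d$ coordinate hyperplanes. Its barycentric subdivision partitions $\mathbb R^d$ into relatively open simplicial cones, one for each chain of nonzero faces. A maximal chain is determined by its top cell and $d-1$ hyperplanes. So there are at most $2^d(t+d)^{2d}=(et/d)^{O(d)}$ cones. Fix a parameter for each halfspace and group by cone.

The disagreement region of a cone consists of those $x$ for which $\tilde x$ has positive inner product with one generator and negative inner product with another. Such regions have VC dimension $O(d^2\log d)$. Each cone lies in a single face, so its region contains no $x_i$. Now apply (3). ∎

**Proof of Theorem 2.** Read $m_0=\lceil CL/\varepsilon\rceil$ examples, and form $G$ with one hypothesis for each realizable labeling. For halfspaces, choose the SVM solution.

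In the realizable case, with probability $1-\delta$, SVM has risk $O((d+\log(1/\delta))/m_0)$ (Bousquet et al., 2020). For finite star number, every consistent hypothesis has risk $O(L/m_0)$ (Hanneke, 2016). Applied to the labels of a near-optimal $h^*$, these results show that $G$ contains a hypothesis of excess risk $O(\varepsilon)$ with probability $1-\delta$.

Let $t_j=8^j\lceil s+\log(1/\delta)\rceil$, and let $I\ge0$ be the first index with $t_I>m_0$. Since $L=O(t_0)$, we have $8^I=O(1/\varepsilon)$. For $j<I$, let $V_j(g)$ be the part containing $g$ in the partition given by the first $t_j$ instances.

Split $B_g$ into pieces $B_{g,0},\dots,B_{g,I}$. Put $(x,g(x))$ in $B_{g,j}$ if $j$ is the first index with $x\notin\mathrm{DIS}(V_j(g))$, and in $B_{g,I}$ if there is none. The pieces have two properties.

* For $j<I$, the piece $B_{g,j}$ is determined by $V_0(g),\dots,V_j(g)$. Also $|G|\le(et_I/d)^d$. So for every $j\le I$ there are at most $M_j=\exp(O((j+1)^2L))$ distinct pieces at level $j$.
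* For $j\ge1$, the instances of $B_{g,j}$ lie in $\mathrm{DIS}(V_{j-1}(g))$. Apply Lemma 12 with failure probability $\delta2^{-j}$ at level $j$. With probability $1-O(\delta)$, all pieces satisfy $P(B_{g,j})=O((j+1)8^{-j})=O(4^{-j})$.

Choose the number $n$ of remaining examples so large that, with probability $1-\delta$, every piece and every $B_g$ has empirical frequency within $\varepsilon$ of its mass. Since $\varepsilon=O(4^{-I})$, each piece at level $j$ then holds at most $W_j$ examples, for a fixed $W_j=O(4^{-j}n)$.

Assign the examples to bins by dividing the range of the tags into $\lceil n^2/\delta\rceil$ equal intervals. With probability $1-\delta$, no bin holds two examples. The count vector $N^{g,j}$ of $B_{g,j}$ is then $1$-spread at scale $W_j$.

Take $F_j$ from Lemma 8 with $W=W_j$, $\lambda=1$, $\alpha=2^j\varepsilon$ and $\eta=\delta2^{-j}/M_j$. Here $\alpha=O(\varepsilon^{2/3})$ is at most $1/2$. The tag of the first example read supplies the seeds. Define
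$$\hat p_S(g)=\frac1n\sum_{j=0}^IF_j(N^{g,j}).$$
Deletions do not move examples between bins, so this score is certified with size
$$\sum_jO\!\left(\frac{(j+1)^2L}{2^j\varepsilon}\right)=O(L/\varepsilon).$$
With probability $1-O(\delta)$, for every $g$ it differs from the empirical frequency of $B_g$ by at most $\frac4n\sum_j2^j\varepsilon W_j=O(\varepsilon)$. Lemma 7 completes the proof. ∎

### 4.4 Proof of the Deterministic Bound

Heavy atoms would overload the bins of a single grid. We therefore use one grid for each scale of cell mass.

**Proof of Theorem 4.** Form $G$ from a prefix as in Section 4.2. It has VC dimension at most $d$ and $\log|G|=\tilde O(d)$. Then read four more batches of examples. Each claim below holds with probability $1-\delta$.

1. Read $O(d\log(d/\delta))$ examples. Take as cells their distinct values and the open intervals of $\mathcal Z$ that remain. There are at most $D_0=\tilde O(d)$ cells. By (3), each interval has mass at most $1/d$.

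2. Read $O((D_0/\varepsilon)\log(D_0/\delta))$ examples, and let $\hat q_c$ be the empirical cell masses. Discard the cells with $\hat q_c<\varepsilon/D_0$. By Chernoff bounds, the discarded cells have total mass at most $2\varepsilon$, and every other $\hat q_c$ is correct within a factor $2$.

   Group the remaining cells by $\lfloor\log_2\hat q_c\rfloor$ and by whether they are observed values or intervals. This gives at most $\Gamma=O(\log(D_0/\varepsilon))$ groups $U_i$, with $D_i$ cells each. Masses within a group differ by a factor of at most $8$, so $P(\cdot\mid U_i)$ is balanced.

3. Read $O((\Gamma+\log(1/\delta))/\varepsilon^2)$ examples. The empirical masses $\hat\mu_i$ of the groups satisfy $\sum_i|\hat\mu_i-P(U_i)|\le\varepsilon$.

4. Let $b=\tilde O(d)$, with $b\ge\log(1/\delta)$, bound the seed length needed below. Read $\lceil Cb/\varepsilon\rceil$ pairs. Each pair with distinct entries yields a fair bit.

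   If there are fewer than $b$ bits, stop and output a $g\in G$ that is correct on the most frequent example of this batch, or any $g$ if none is. If no atom has mass above $1-\varepsilon$, each pair yields a bit with probability at least $\varepsilon$, and the scheme does not stop. If some atom does, it is the most frequent example, and stopping costs at most $\varepsilon$ in excess risk.

For each $i$, apply Theorem 9 to the subsequence of remaining examples that lie in $U_i$. Use failure parameter $\delta/\Gamma$ and $m=\lceil C\Gamma\log(\Gamma/\delta)/\varepsilon^2\rceil$, and call the resulting score $\hat p^{\,i}$. The score $\sum_i\hat\mu_i\hat p^{\,i}$ is certified with size $\tilde O(d/\varepsilon+1/\varepsilon^2)$, which also bounds the number of examples read.

Each group has mass at least $\varepsilon/(2D_0)$. So for a sample size independent of $P$, all the subsequences are long enough with probability $1-\delta$. Then $\hat p^{\,i}(g)$ estimates $P(B_g\mid U_i)$ to within $O(\varepsilon+\sqrt{v_i/(mD_i)})$, where $v_i$ bounds the VC dimension on $U_i$.

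For a group of observed values we may take $v_i=D_i$, and the error is $O(\varepsilon)$. For a group of intervals we take $v_i=d$ and use $D_i\ge d\,P(U_i)$. Weighting these errors by $P(U_i)$, and adding the errors from steps 2 and 3, gives a total of
$$O\Big(\varepsilon+\sum_i\sqrt{P(U_i)/m}\Big)=O\big(\varepsilon+\sqrt{\Gamma/m}\big)=O(\varepsilon).$$
Apply Lemma 7. ∎

### 4.5 Proof of the Bound for a Single Coin

A sequence of coin flips has no rare symbol to serve as a delimiter, and deletions can create rare patterns. We end each block at a long *absence* of a pattern. A few selected occurrences of the pattern then prevent deletions from creating an earlier end.

**Proof of Theorem 5.** Ignore the instances and write the labels as bits with mean $p$. Let $\ell=\lceil\varepsilon^{-2/3}\rceil$ and $\tau=\lceil\frac12\log_2\ell\rceil$. A *run* is a string of $\tau$ consecutive ones. A window of consecutive bits is *clear* if it contains no run.

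*The window length.* Let $\pi_w$ be the probability that, in a fair sequence, a clear window of length $w$ starts at one of the first $\ell$ positions. We have $\pi_1=1$. Also $\pi_{w+1}\ge\pi_w/2$, since the first such window is followed by a zero with probability $1/2$. Moreover,
$$1-w2^{-\tau}\le\pi_w\le\ell(1-2^{-\tau})^{\lfloor w/\tau\rfloor}.$$
Let $w$ be least with $\pi_w\le2/3$. Then $\pi_w>1/3$ and $\sqrt\ell/3\le w=O(\sqrt\ell\log^2\ell)$. In particular, $2\tau\le w\le\ell$ for small $\varepsilon$.

*The scheme.* Read $O(\ell^2\log(1/\delta))$ bits, enough to estimate $p$ within $1/(100\ell)$ with probability $1-\delta$. If the estimate is more than $1/(50\ell)$ from $1/2$, output the majority label, which is then correct. For the accuracy analysis we may therefore assume $|p-1/2|\le3/(100\ell)$. Read $\tilde O(1)$ further pairs to obtain a seed as before, giving a default output if they yield too few bits.

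Put $m=\lceil C\log(1/\delta)/(\varepsilon^2\ell)\rceil$ and $\bar\ell=\lceil C\ell\log(m/\delta)\rceil$. Cut $m$ consecutive blocks from the remaining bits, ending each block as soon as its last $w$ bits form a clear window. If a block has not ended after $\bar\ell$ bits, or the sample runs out, give a default output.

Otherwise let $N^0$ and $N^1$ count the zeros and ones in each block. Take $F$ from Lemma 8 with $W=m\bar\ell$, $\lambda=\bar\ell$, $\alpha=\varepsilon\ell/\bar\ell$ and $\eta=\delta$. Output the label $y$ that maximizes $F(N^y)$, breaking ties in a fixed way.

*Stability.* In each completed block, select the last $w$ bits. Also divide the block into stretches of length $w-\tau+1$. Among the runs inside the block, select the first and the last that start in each stretch. Every window of length $w$ in the block, except the final one, contains a run. The possible starting positions of that run form a suffix of one stretch together with a prefix of the next. So the window contains a selected run.

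We claim that deleting unselected bits preserves the ends of the blocks. Argue by induction on the block. Its final window survives, so it cannot end later. Suppose it ended earlier, at a clear window of the thinned sequence. In the original sequence, that window spans at least $w$ positions and stops before the end of the block. It therefore spans a selected run, which survives intact. This is a contradiction.

If cutting the blocks failed, also select the at most $\bar\ell$ bits examined in the unfinished block. Otherwise select the witness of the winning label and argue as in Lemma 7. The total size is
$$\tilde O(\ell^2)+O\big(m(w+\tau\bar\ell/w)\big)+\tilde O(\ell/\varepsilon)=\tilde O\!\left(\ell^2+\frac1{\varepsilon^2\sqrt\ell}+\frac\ell\varepsilon\right)=\tilde O(\varepsilon^{-5/3}).$$

*Accuracy.* The law of $2\ell$ bits is within total variation $0.06$ of the fair law. So in an infinite sequence, a block has length at most $2\ell$ with probability at least $1/4$, and length at least $\ell$ with probability at least $1/4$. By considering disjoint segments of $2\ell$ bits, its length exceeds $2\ell i$ with probability at most $(3/4)^i$.

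The blocks are independent. Hence, for a long enough sample, with probability $1-O(\delta)$ all $m$ blocks are completed and their total length $T$ is at least $m\ell/8$. Both count vectors have entries at most $\bar\ell$, so they are $\bar\ell$-spread. With probability $1-2\delta$, the function $F$ counts both to within $4\alpha W=4\varepsilon m\ell=O(\varepsilon T)$. By (1), $|N^1|/T$ is within $O(\varepsilon)$ of $p$ with probability $1-\delta$. The chosen label therefore has excess risk $O(\varepsilon)$. ∎
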